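# A Square-Root Law for Aggregate Fictitious Play in Two-Action Anonymous Polymatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anonymous polymatrix games, aggregate fictitious play (agg-FP) generates the same actions as fictitious play (FP). Its known guarantees therefore require extra structure, such as zero-sum or potential rewards. We ask what it achieves without such structure. With $N$ agents, two actions and rewards in $[0,1]$, we show that its worst-case limiting Nash gap is $(1+o(1))\sqrt{2/(eN)}$. The upper bound holds for every game and every start, although the average frequency of an action can oscillate forever over a range of constant length. The upper bound also extends to model-free learning. Outside the polymatrix class, the two algorithms separate. For rewards of any fixed polynomial degree $d\ge2$, the worst-case gap of FP is $\Theta(N^{-1/4})$, whereas that of agg-FP is at least $1/4$.

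## I. Introduction

Fictitious play [1] converges to the set of Nash equilibria in two-player zero-sum games [2], nondegenerate $2\times2$ games [3], potential games [4] and zero-sum polymatrix games [5]. Elsewhere it can cycle, even with two agents and three actions [6] or three agents and two actions [7]. It is then natural to ask how good an approximate equilibrium it produces. For general two-player games, the limiting error is at most $1/2$ [8], and no smaller constant works [9]. Better bounds hold for games close to a potential game [10].

Kara and Başar [11] introduced agg-FP for anonymous games. Each agent records only how many others played each action. They showed that agg-FP coincides with FP when the game is also polymatrix, and they developed a model-free version. Their convergence results assume that FP, or the associated best-response dynamics, converges.

This leaves a question about the class itself: *does being anonymous and polymatrix already force play to come close to equilibrium?* With three actions it does not (Remark 4). With two actions it does, and we determine how close. Our contributions are the following.

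- In every two-action anonymous polymatrix game, the limiting Nash gap of agg-FP is at most $(2+\sqrt{2N/e})/(N-1)$ (Theorem 1).
- This bound is asymptotically sharp, including its constant. Exact convergence can fail for every $N\ge3$, and oscillations of the population average need not shrink as $N$ grows (Theorem 2).
- If each interaction involves at most $d$ other agents, for a fixed $d\ge2$, the worst-case gap of FP is $\Theta(N^{-1/4})$. That of agg-FP does not vanish (Theorem 3).
- The model-free algorithm of [11] satisfies the bound of Theorem 1 up to the cost of exploration, with no attractivity assumption (Theorem 4).

The closest earlier work concerns mean-field limits. With a continuum of agents and two actions, aggregate best-response behavior follows a scalar equation [12]. Aghaeeyan and Ramazi [13] study asynchronous best responses in populations of conformists and contrarians. For a fixed finite set of types, they prove that fluctuations vanish as the population grows. Limit cycles occur in a related heterogeneous model [14]. Our bounds are uniform over games in which every agent may have its own type.

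One might expect an error of order $1/N$. This is the influence of one agent on another's reward, and pure $O(1/N)$-equilibria exist [15]. The actual error has the order of its square root. The cause is that each agent leaves itself out of the count, which gives it a small amount of memory.

**Preliminary Notation.** Subscripts index agents, square brackets index stages, and parentheses contain continuous time. The norm $\|\cdot\|$ is the $l_1$-norm, and $|W|$ is the Lebesgue measure of a set $W\subset\mathbb R$. Time derivatives are right derivatives.

## II. Framework and Problem Description

### A. Two-Action Anonymous Games

There are $N\ge2$ agents with actions in $\{0,1\}$. Agent $i$ receives $r_i(a,x)\in[0,1]$ when it plays $a$ and exactly $x$ others play 1. Its *advantage function* is
$$f_i(x):=r_i(1,x)-r_i(0,x).$$
Any $f_i$ with values in $[-1,1]$ is realized by the rewards $(1\pm f_i)/2$.

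The game has *degree $d$* if each $r_i(a,\cdot)$ is a polynomial of degree at most $d$. Equivalently, each reward is a sum of terms involving at most $d$ other agents. In particular, degree one means polymatrix: a polymatrix reward is affine in the others' actions, and anonymity makes their coefficients equal.

A mixed profile is a vector $p\in[0,1]^N$ of probabilities of action 1. Let $X_i$ be the number of agents other than $i$ who play 1 under independent randomization, and put
$$s:=\sum_i p_i,\qquad F_i(p):=\mathbb E f_i(X_i).$$
The *regret* of agent $i$ is $|F_i(p)|$ times the probability of its worse action. Let $\operatorname{gap}(p)$ be the largest regret. Then $p$ is an $\epsilon$-Nash equilibrium exactly when $\operatorname{gap}(p)\le\epsilon$.

A nonconstant affine advantage has the form $f_i(x)=\lambda_i(x-\theta_i)$, with $0<|\lambda_i|\le2/(N-1)$. In this case,
$$F_i=\lambda_i g_i,\qquad g_i:=s-p_i-\theta_i. \tag{1}$$
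We call $\theta_i$ the *threshold* and $g_i$ the *margin*. The agent is a *conformist* if $\lambda_i>0$ and a *contrarian* if $\lambda_i<0$.

### B. FP and Agg-FP

Fix step sizes $\alpha_k\in(0,1)$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Given initial actions $a[0]$, the empirical frequencies are
$$p[0]=a[0],\qquad p[k]=(1-\alpha_k)p[k-1]+\alpha_k a[k]. \tag{2}$$
Under FP, agent $i$ plays 1 at stage $k+1$ if $F_i(p[k])>0$, and plays 0 if $F_i(p[k])<0$. Ties are resolved in favor of a fixed action, say 0.

Under agg-FP, agent $i$ averages the point masses at the counts it has observed, with the weights in (2). It then uses the mean of $f_i$ under this belief in place of $F_i$. The belief has mean $s-p_i$, so the two algorithms coincide in degree one [11, Lemma 3].

Neither algorithm changes when $f_i$ is multiplied by a positive number. In constructions, we therefore specify $f_i$ up to a positive factor, chosen so that $|f_i|\le1$.

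### C. Interpolation and Problem Statement

Define the *stage times* $t_k:=-\sum_{j=1}^k\log(1-\alpha_j)$, and set $a(t):=a[k+1]$ on $[t_k,t_{k+1})$. The solution of $\dot p=a-p$ with $p(0)=p[0]$ satisfies $p(t_k)=p[k]$ exactly. Writing $S:=\sum_i a_i$, we have
$$\dot s=S-s.$$
On $[t_k,t_{k+1}]$, the vector $p$ moves by at most $N\alpha_{k+1}$. Hence the gap has the same limit superior in discrete and continuous time. For the same reason, FP has the following property.

**(BR)** For every $\eta>0$ and all sufficiently large $t$, each agent with $|F_i(p(t))|>\eta$ plays its best response to $p(t)$.

*Problem Statement:* Determine the behavior, as $N$ grows, of
$$E_d^{\rm FP}(N):=\sup\ \limsup_{k\to\infty}\operatorname{gap}(p[k])$$
and of its analogue $E_d^{\rm agg}(N)$ for agg-FP. The supremum is over all $N$-agent games of degree $d$ and all initial actions. We write $E_1(N)$ for the common value in the polymatrix case.

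## III. A Speed Limit for the Aggregate

By (1), the best response of an affine agent is determined by $s$ unless $s\in[\theta_i,\theta_i+1]$. At a level that $s$ crosses in both directions, only the undetermined agents can account for the difference in direction. Their number therefore bounds the speed at that level.

**Lemma 1.** Consider any action sequence. Suppose there are measurable sets $W_i\subset\mathbb R$ and functions $\phi_i$ such that, for all large $t$,
$$a_i(t)=\phi_i(s(t))\quad\text{whenever }s(t)\notin W_i. \tag{3}$$
Let $\sum_i|W_i|\le w$, with $w>0$. Then, for every $\eta>0$ and all sufficiently large $t'\le t$,
$$|s(t)-s(t')|\le\eta+\sqrt{w(t-t')}.$$

*Proof.* Let (3) hold from a stage time $T$ on. Put $L:=\liminf s$, $U:=\limsup s$, and
$$m(u):=\#\{i:u\in W_i\},\qquad c(u):=\sum_{i:\,u\notin W_i}\phi_i(u).$$
Whenever $t\ge T$ and $s(t)=u$, we have $S(t)\in[c(u),c(u)+m(u)]$.

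Take $u\in(L,U)$ outside the countable set $\{s(t_k)\}$. After $T$, this level is crossed upward during a stage with $S>u$, and downward during a stage with $S<u$. Thus $c(u)<u<c(u)+m(u)$. At every visit to $u$ after $T$, it follows that
$$|\dot s|=|S-u|\le m(u).$$

Let $I$ be the part of $(L,U)$ between $s(t')$ and $s(t)$, where $t\ge t'\ge T$. The path visits every level of $I$, and on each stage it is constant or strictly monotone. A change of variables and the Cauchy–Schwarz inequality give
$$t-t'\ge\int_I\frac{du}{m(u)}\ge\frac{|I|^2}{w}.$$
At large times, $s$ is within $\eta/2$ of $[L,U]$. Hence $|s(t)-s(t')|\le|I|+\eta$. ∎

An agent has a large regret only if its advantage becomes large before its empirical frequency can adjust. Lemma 1 limits this effect.

**Lemma 2.** Assume (BR) and the hypotheses of Lemma 1. Suppose that, for some $\Lambda,c\ge0$,
$$|F_i(p)-F_i(p')|\le\Lambda(c+|s-s'|)$$
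for all $i,p,p'$, where $s'=\sum_jp'_j$. Then
$$\limsup_{t\to\infty}\operatorname{gap}(p(t))\le\Lambda\left(c+\sqrt{\frac{w}{2e}}\right).$$

*Proof.* Fix $\eta>0$, and choose $T$ after which (BR) and Lemma 1 apply with this $\eta$. Let $t>T$. An agent with $|F_i(p(t))|\le\eta$ has regret at most $\eta$.

For any other agent, let $t'$ be the smallest time in $[T,t]$ such that $|F_i|>\eta$ on $(t',t]$, and put $\tau:=t-t'$. The agent plays the same best action throughout this interval. Its worse action therefore has probability at most $e^{-\tau}$ at time $t$.

If $t'=T$, its regret is at most $e^{-(t-T)}$. Otherwise $|F_i(p(t'))|=\eta$, and its regret is at most
$$\left[\eta+\Lambda\left(c+\eta+\sqrt{w\tau}\right)\right]e^{-\tau}.$$
Since $\sqrt\tau e^{-\tau}\le(2e)^{-1/2}$, the result follows by letting $t\to\infty$ and then $\eta\to0$. ∎

**Theorem 1.** In every two-action anonymous polymatrix game, and from any initial actions, agg-FP satisfies
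$$\limsup_{k\to\infty}\operatorname{gap}(p[k])\le\epsilon_N:=\frac{2+\sqrt{2N/e}}{N-1}.$$

*Proof.* Fix $\eta>0$. If $f_i$ is nonconstant, then (1) and (BR) give (3) with $W_i=[\theta_i-\eta,\theta_i+1+\eta]$. If $f_i$ is constant, the agent eventually plays a fixed action, and we take $W_i=\emptyset$. Apply Lemma 2 with $w=N(1+2\eta)$, $\Lambda=2/(N-1)$ and $c=1$, and let $\eta\to0$. ∎

**Remark 1.** The proof uses only (BR) and the fact that agents with $f_i\equiv0$ eventually keep one action. It therefore allows arbitrary prior beliefs and vanishing errors in the estimated rewards. □

## IV. Persistent Oscillations and Sharpness

To attain Theorem 1, the aggregate must repeatedly travel a distance of about $\sqrt{N/2}$ in time $1/2$. We first construct a population that moves it back and forth forever. We then add agents that accelerate it.

### A. The Track

Fix an integer $\ell\ge3$ and a number $\gamma\in(0,1/20]$. For a population of size $N$, set $\eta:=\gamma/30$ and choose a stage time $T$ after which $N\alpha_k\le\eta/2$. Put
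$$\zeta:=\min\{\gamma/(100N),\ e^{-T}/2\}.$$

The population consists of *track agents*, who are conformists or contrarians, and *passengers*, each of whom has a default action. Define two pure profiles, in both of which passengers play their defaults:

- in $a^-$, track conformists play 0 and track contrarians play 1;
- in $a^+$, track conformists play 1 and track contrarians play 0.

Let $s^-:=\sum_i a_i^-$, $y:=s-s^-$ and $Y:=S-s^-$. A track agent *at position $b$* has threshold $s^-+b$. Thus
$$\dot y=Y-y,\qquad g_i=y-p_i-b,\qquad \dot g_i=Y-a_i-b-g_i. \tag{4}$$
Under FP, for $t\ge T$,
$$|g_i(t)|>\eta\ \Longrightarrow\ \text{agent $i$ plays its best response to }p(t). \tag{5}$$

A *pair* $(b,b')$ consists of a conformist at $b$ and a contrarian at $b'$, with $|b-b'|\le1-2\gamma$. The track agents are as follows.

1. There are $\ell$ conformists, called *stairs*, at $\frac14,1,2,\dots,\ell-2,\ell-\frac54$. They form a threshold cascade in the sense of Granovetter [16].
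2. There are two pairs $(b,b)$ for each $b\in\{\frac14,\frac34,\dots,\ell-\frac54\}$.
3. There are two *end pairs*, $(-\zeta,-\frac12)$ and $(\ell-1+\zeta,\ell-\frac12)$. Their conformists are the *left gate* and the *right gate*.
4. There may be further pairs, called *boosters*, with both positions in $[\frac14,\ell-\frac54]$.

Items 1–3 use $9\ell-4$ agents. We have $y=0$ at $a^-$ and $y=\ell$ at $a^+$.

We require each passenger's default to be its strict best response whenever $y\notin[1,\ell-1]$. A passenger whose advantage is a nonzero constant is a *dummy*. Define
$$z(t):=\sum_{\text{passengers }i}(a_i(t)-a_i^-),$$
$$B(y):=\#\{\text{boosters }(b,b'):\ b+\gamma\le y\le b'+1-\gamma\}.$$

A stage time $t\ge T$ is *low* if $\|p-a^-\|\le\gamma/4$ and the left gate has positive margin. It is *high* if $\|p-a^+\|\le\gamma/4$ and the right gate has negative margin.

Exchanging the names of the actions sends
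$$(y,b,g_i,z)\longmapsto(\ell-y,\ \ell-1-b,\ -g_i,\ -z).$$
It preserves the form of the construction and exchanges low and high times. The arguments below do not use the tie-breaking rule, so it suffices to analyze the upward motion.

### B. One Sweep

Let $\tau_0$ be a low time, and let $\tau_1\le\infty$ be the first later time at which $y=\ell+\frac14$. We call $[\tau_0,\tau_1)$ an *ascent*, and its mirror image a *descent*.

**Lemma 3.** Let $\tau\in[\tau_0,\tau_1]$ be finite, and suppose $z\ge0$ on $[\tau_0,\tau)$. Under FP, the following hold on $[\tau_0,\tau]$, where $b$ is the position of the agent concerned.

- **(a)** The left gate plays 1, as does every track conformist with $y\ge b+\gamma$.
- **(b)** Every track contrarian with $y\le b+1-\gamma$ plays 1.
- **(c)** $\dot y\ge\frac12+B(y)+z$.
- **(d)** Every track conformist other than the left gate has $p_i\le\gamma/4$ until $y$ reaches $b-\eta$.

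*Proof.* Part (d) follows from (5), since $g_i<-\eta$ while $y<b-\eta$.

Next, we show that (a) and (b) at a given time imply (c). To bound $Y$ from below, count a track agent as playing 1 only if (a) or (b) says so. Each pair has at least one such agent, because $b+\gamma\le b'+1-\gamma$. Relative to $a^-$, it thus contributes at least 0 to $Y$. It contributes 1 when $y\in[b+\gamma,b'+1-\gamma]$. Consequently,
$$Y-B(y)-z\ \ge\ \begin{cases}
1,& y<\frac14+\gamma,\\
y+2-\gamma,& \frac14+\gamma\le y\le\ell-\frac14-\gamma,\\
\ell+1,& \ell-\frac14-\gamma<y\le\ell+\frac14.
\end{cases} \tag{6}$$
The first line counts the left end pair. The second counts at least $y-\gamma$ stairs and two pairs from item 2. The third counts all stairs and the right end pair. Each line implies (c).

Moreover, a conformist other than the left gate was not counted if $y<b+\gamma$. For such an agent, when $z\ge0$,
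$$\dot y\ge\tfrac12+a_i. \tag{7}$$

Now suppose (a) and (b) hold on $[\tau_0,t)$, where $\tau_0\le t\le\tau$. Then $y$ is increasing on $[\tau_0,t]$. We check the margins at time $t$.

*The left gate.* By (6), $Y\ge1$, so $\dot g_i\ge\zeta-g_i$. Its margin therefore stays positive, including at all stage times in $[\tau_0,t]$.

*A contrarian with $y(t)\le b+1-\gamma$.* It has played 1 since $\tau_0$. Hence $p_i\ge1-\gamma/4$ and $g_i(t)\le-3\gamma/4<-\eta$.

*Any other conformist with $y(t)\ge b+\gamma$.* Since $y(\tau_0)\le\gamma/4$ and $b\ge\frac14$, the path has passed through $b-\eta$. At that moment, (d) gives $g_i\ge-\eta-\gamma/4$. Until $y$ reaches $b+\gamma$, inequality (7) gives
$$\dot g_i\ge\dot y-a_i\ge\dot y/3.$$
On arrival, therefore, $g_i\ge\gamma/3-\gamma/4-\eta>\eta$. Afterwards, (4) and the last two lines of (6) give $\dot g_i\ge\frac12-g_i$. Hence $g_i(t)>\eta$.

These inequalities are strict, so they persist slightly beyond $t$. An agent whose condition on $y$ in (a) or (b) fails at $t$ also fails it slightly beyond $t$. By (5) and the FP rule for the gate, (a) and (b) hold at $t$ and on a right neighborhood of $t$. The infimum of their failure times therefore cannot lie in $[\tau_0,\tau]$. ∎

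At the end of an ascent, the right gate takes a long time to switch. During this delay, all frequencies approach $a^+$.

**Lemma 4.** If $z\ge0$ throughout an ascent, then $\tau_1<\infty$ and a high time follows.

*Proof.* Finiteness follows from Lemma 3(c). At $\tau_1$, each track conformist has $g_i\ge\frac14-\zeta>\frac15$, and each track contrarian has $g_i\ge-\frac14$.

Let $\tau_2$ be the first stage time after $\tau_1$ at which some track conformist has nonpositive margin. On $[\tau_1,\tau_2)$, all track conformists play 1. While $y\ge\ell$, the passengers play their defaults, so
$$Y=\ell+\#\{\text{track contrarians playing }1\}\ge\ell.$$
Thus $y\ge\ell$ on the whole interval. Equation (4) now gives three estimates.

- Each conformist other than the right gate has $\dot g_i\ge\frac14-g_i$, so its margin stays above $\frac15$.
- The right gate has $\dot g_i\ge-\zeta-g_i$, so $g_i+\zeta\ge\frac14e^{-(t-\tau_1)}$.
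- Each contrarian has $\dot g_i\ge\frac12-g_i$, so $g_i\ge\frac14$ from time $\tau_1+\log3$ on.

It follows that $e^{-(\tau_2-\tau_1)}\le4\zeta$, and that the played profile is $a^+$ on $[\tau_1+\log3,\tau_2)$. Under that profile, the right gate's margin tends to $-\zeta$. Hence $\tau_2$ is finite, and
$$\|p(\tau_2)-a^+\|\le12N\zeta.$$

In the next stage, all agents other than the right gate still follow $a^+$. The gate's margin does not depend on its own action, so it becomes strictly negative. The distance to $a^+$ is then at most $12N\zeta+\eta<\gamma/4$. This is a high time. ∎

**Lemma 5.** Let $a[0]$ be obtained from $a^-$ by changing one track contrarian's action to 0. Then FP reaches a low time.

*Proof.* While the played profile is $a^-$, we have $y=-e^{-t}$, and the left gate has margin $\zeta-e^{-t}$. Every other agent strictly prefers its action in $a^-$. Thus $a^-$ is played until the first stage time with $e^{-t}\le\zeta$, which is later than $T$. One stage afterwards, the gate's margin is positive and $\|p-a^-\|\le\zeta+\eta\le\gamma/4$. ∎

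**Corollary 1.** Use the initial actions of Lemma 5. If $z\ge0$ on every ascent and $z\le0$ on every descent, then ascents and descents alternate forever. In particular, this holds when all passengers are dummies.

### C. The Worst-Case Gap

**Theorem 2.** For two-action anonymous polymatrix games:

1. $E_1(N)=(1+o(1))\sqrt{2/(eN)}$ as $N\to\infty$.
2. For every $N\ge23$, there are a game and initial actions such that $\limsup s/N-\liminf s/N\ge1/9$.
3. $E_1(N)>0$ for every $N\ge3$.

*Proof.* **Part 1.** Theorem 1 gives the upper bound. For the lower bound, fix $\gamma$ and put
$$J:=\left\lfloor(1-\gamma)\sqrt{N/8}\right\rfloor,\qquad \ell:=2J+5,\qquad b_j:=2+(2-4\gamma)j.$$
Use $4J$ boosters $(b_j,b_j+1-2\gamma)$ for each $j=0,\dots,J-1$. For large $N$, the track has $8J^2+9\ell-4\le N$ agents. Fill the remaining places with dummies, divided as evenly as possible between the two defaults. Corollary 1 gives infinitely many ascents.

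The boosters with index $j$ are counted by $B$ on $[b_j+\gamma,b_{j+1}+\gamma]$. Thus, during an ascent,
$$\dot y\ge4J\quad\text{for }y\in[2+\gamma,\ 2+\gamma+D],\qquad D:=(2-4\gamma)J.$$

Consider the stair at position 2. Its threshold is $\theta=N/2+O(\sqrt N)$, so we may give it the slope
$$\lambda=\frac1{\max\{\theta,N-1-\theta\}}=\frac{2+o(1)}N.$$
It has $p_i\le\gamma/4$ when $y=2-\eta$. By Lemma 3(c), the aggregate reaches $2+\gamma+D$ within a further time $3\gamma+\frac12$. Since $1-p_i$ decays at rate at most one, this agent's regret is then at least
$$\lambda(D-1)(1-\gamma/4)e^{-1/2-3\gamma}.$$
This happens in every ascent. Letting $N\to\infty$ and then $\gamma\to0$ gives $\liminf_N\sqrt N\,E_1(N)\ge\sqrt{2/e}$.

**Part 2.** Take $\ell=\lfloor(N+4)/9\rfloor$, use no boosters, and fill the remaining places with dummies. The aggregate $y$ visits $-\frac14$ and $\ell+\frac14$ at arbitrarily late times, and $\ell+\frac12\ge N/9$.

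**Part 3.** Choose a stage time $T$ after which $\alpha_k\le1/200$, and let $\zeta:=\min\{10^{-4},e^{-T}\}$. Agents 1 and 2 are conformists with thresholds $1-\zeta$ and $1+\zeta$. Agent 3 is a contrarian with threshold 1. Any other agents are dummies who always play 0, and we omit their coordinates.

Here, call a stage time $t\ge T$ low if $g_1>0$ and $\|p-(0,0,1)\|\le0.01$. As in Lemma 5, the start $(0,0,0)$ leads to a low time.

Measure time from any low time, and let $\tau_1$ be the first stage time with $g_3\ge0$. Until then, $a_3=1$. Hence $\dot g_1\ge\zeta-g_1$ and $a_1=1$. On $[0,\tau_1]$, we obtain
$$g_2(t)\ge1-\zeta-1.01e^{-t},\qquad g_3(t)\le1-1.99e^{-t}.$$
If $\tau_1$ were infinite, agent 2 would eventually play 1 forever and $g_3$ would tend to 1. Thus $\tau_1$ is finite. The displayed bounds give $\tau_1\ge\log1.99>\frac12$ and $g_2(\tau_1)+\zeta\ge0.49$. At time $\frac12$, agent 2 has $g_2>\frac13$ and $1-p_2>\frac12$, so its regret exceeds $\lambda_2/6$.

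Let $\tau_2$ be the first stage time after $\tau_1$ with $g_2\le0$. On $[\tau_1,\tau_2)$, we have $a_2=1$. Hence again $a_1=1$, and $\dot g_3=1-g_3$. After one stage, the played profile is therefore $(1,1,0)$. Also, $\dot g_2\ge-\zeta-g_2$, with equality after that stage. Thus $\tau_2$ is finite, $e^{-(\tau_2-\tau_1)}\le\zeta/0.49$, and $\|p(\tau_2)-(1,1,0)\|\le7\zeta$.

One stage later, $g_2<0$ and this distance is at most $0.01$. After exchanging the two actions and agents 1 and 2, this is a low time of the same game. The argument repeats, so the limiting gap is at least $\min\{\lambda_1,\lambda_2\}/6$. ∎

**Remark 2.** Part 2 is consistent with [13], where the set of types stays fixed as $N$ grows. The track uses $\Theta(N)$ different thresholds. By Theorem 1, its large oscillations eventually pass only through $O(N^{-1/2})$-Nash equilibria. Part 3 shows that Miyasawa's theorem [3] does not extend even to three anonymous polymatrix agents. Jordan's three-agent example [7] is not anonymous. □

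## V. Beyond Polymatrix Games

In higher degree, the variance of the count also affects best responses. This widens the sets $W_i$ from length $O(1)$ to length $O(\sqrt N)$. We show that this loss is unavoidable, and that aggregating the beliefs loses much more.

**Lemma 6.** For each fixed $d$, $E_d^{\rm FP}(N)=O(N^{-1/4})$.

*Proof.* Assume $N>d$. Lagrange interpolation at the points $j\lfloor(N-1)/d\rfloor$, for $0\le j\le d$, gives $|f_i'|\le C_d/N$ on $[0,N]$. Here $C_d$ depends only on $d$. Also,
$$\mathbb E|X_i-s|\le1+\sqrt N/2\le2\sqrt N.$$
The inequality assumed in Lemma 2 thus holds with $\Lambda=C_d/N$ and $c=4\sqrt N$.

Suppose $f_i$ is nonconstant and $s$ is at distance at least $R:=6d\sqrt N$ from all its complex roots $\omega_j$, listed with multiplicity. Put $u:=|X_i-s|/\sqrt N$. Then
$$\left|\frac{f_i(X_i)}{f_i(s)}-1\right|
=\left|\prod_j\left(1+\frac{X_i-s}{s-\omega_j}\right)-1\right|
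\le e^{u/6}-1\le\frac{e^u-1}{6}.$$
Hoeffding's lemma gives $\mathbb E e^{\pm(X_i-\mathbb EX_i)/\sqrt N}\le e^{1/8}$. Hence $\mathbb Ee^u\le2e^{9/8}<7$, and $F_i(p)$ has the sign of $f_i(s)$.

Eventually, $s$ moves by less than 1 per stage. Thus (3) holds with $W_i$ the set of real points within $R+1$ of a root. For constant $f_i$, take $W_i=\emptyset$. Lemma 2 now applies with $w=2dN(R+1)=O(N^{3/2})$. ∎

For the lower bound, we arrange for the variance to be large during ascents and small during descents. Quadratic agents can then tell the two directions apart.

**Lemma 7.** $E_2^{\rm FP}(N)=\Omega(N^{-1/4})$.

*Proof.* **Construction.** Let $H:=\lceil4e^{425}\rceil$; we do not optimize constants. Take $N$ large, and set
$$h:=\left\lfloor\left(\frac N{2H+3}\right)^{1/4}\right\rfloor,\qquad \rho:=h^2,\qquad \ell:=4h^3,\qquad \gamma:=\frac1{20},$$
$$Z:=[h^3,3h^3],\qquad Z^+:=[h^3-2\rho,\ 3h^3+2\rho].$$
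Add the following agents to items 1–3 of the track.

- *Light boosters:* $\lfloor\rho/100\rfloor$ pairs $(b,b)$ for each $b\in\frac12\mathbb Z$ such that $[b,b+1]$ meets $Z^+\setminus Z$. They comprise at most $\rho^2/5$ agents.
- *Heavy boosters:* $H\rho^2$ pairs $(b_*,b_*)$, where $b_*:=h^3-2\rho-10$.
- *Pushers:* $h^3$ passengers with default 0 and advantage proportional to $(h^3+\rho/4)^2-(x-s^--2h^3)^2$.
- *Brakes:* for each $j=0,\dots,2h$, a group of $h^3$ passengers with default 1 and advantage proportional to $(x-s^--h^3-j\rho)^2-\rho^2$.

There are at most $(2H+3)h^4\le N$ agents so far. Fill the remaining places with dummies.

Let $V:=\sum_jp_j(1-p_j)$, so that $V\le N/4=O(h^4)$. For any center $v$,
$$\mathbb E(X_i-s^--v)^2=(y-p_i-v)^2+V-p_i(1-p_i).$$
In particular, all passengers strictly prefer their defaults outside $Z^+$, as the track requires. After time $T$, both $y$ and $V$ change by at most $\eta$ within a stage. For large $h$, we obtain three facts.

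**(P1)** If $y\notin Z^+$, then $z=0$. At any time, at most $4h^3$ passengers depart from their defaults, namely the pushers and at most three groups of brakes.

**(P2)** If $V\ge\rho^2+1$, then $z\ge0$, and $z=h^3$ for $y\in Z$. Indeed, all brakes play 1. On $Z$, the pushers play 1 because $(h^3+2)^2+N/4<(h^3+\rho/4)^2$.

**(P3)** If $V\le\rho^2/2$, then $z\le0$. Indeed, a pusher can play 1 only when $y$ is within $\rho/2$ of $Z$. Some group of brakes then has its center within $\rho/2$ of $y$. That whole group plays 0, since $(\rho/2+2)^2+\rho^2/2+1<\rho^2$.

**Ascents.** We claim that $V>\rho^2+1$ whenever $y\in Z^+$ during an ascent. Otherwise, let $\tau$ be the first failure. By (P1) and (P2), Lemma 3 applies up to $\tau$.

A heavy conformist has $p_i\le\gamma/4$ when $y=b_*-\eta$. By Lemma 3(c), the time from then until $\tau$ is at most
$$21+\frac{4\rho}{\lfloor\rho/100\rfloor}+2\le424.$$
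The three terms account for the approach to $Z^+$, the set $Z^+\setminus Z$, and $Z$. Hence $1-p_i(\tau)\ge e^{-425}$.

While $y\in[b_*+2,b_*+8]$, rule (5) allows at most $y+2$ stairs to play 1. It also allows at most six pairs to have both members playing 1. Since $z=0$ there, we have $\dot y\le8$. Each heavy conformist therefore plays 1 for at least the last $3/4$ time units before $\tau$, which gives $p_i(\tau)>\frac12$. Thus
$$V(\tau)\ge\tfrac12H\rho^2e^{-425}\ge2\rho^2,$$
a contradiction. Hence $z\ge0$ throughout the ascent, and $\dot y\ge h^3$ on $Z$.

**Descents.** Suppose $\tau$ is the first time in a descent with $z>0$. By (P1), $y(\tau)\in Z^+$. By the mirror image of Lemma 3, $y$ has been decreasing. Thus $y\ge b_*+10$ so far, and the heavy boosters have kept their actions in $a^+$.

By (P1), the passengers' total distance from their defaults has stayed at most $4h^3$. Consequently,
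$$V(\tau)\le\|p(\tau)-a^+\|\le\gamma/4+9\ell+\rho^2/5+4h^3\le\rho^2/2.$$
This contradicts (P3).

**The gap.** Corollary 1 now gives infinitely many ascents. Give the stair at position $h^3$ the slope $1/N$. In each ascent, $y$ moves from $h^3-\eta$ to $3h^3$ in time at most 3. This agent's regret is then at least
$$(1-\gamma/4)e^{-3}\,\frac{2h^3-1}{N}=\Omega(N^{-1/4}).$$
∎

**Theorem 3.** For every fixed $d\ge2$,
$$E_d^{\rm FP}(N)=\Theta(N^{-1/4}),\qquad\text{whereas}\qquad E_d^{\rm agg}(N)\ge\tfrac14\quad\text{for all }N\ge3.$$

*Proof.* The first claim follows from Lemmas 6 and 7. For the second, give all agents the same initial action and the advantage
$$f(x)=1-\frac{2x(x-1)}{(N-1)(N-2)}.$$
They act identically at every stage. If $q$ is their common frequency, each aggregate belief puts mass $q$ on $N-1$ and mass $1-q$ on 0. The perceived advantage is $1-2q$, so $q\to\frac12$. The advantage under independent play is $1-2q^2\to\frac12$. Hence every regret tends to $\frac14$. ∎

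**Remark 3.** The last example uses synchronized miscoordination, a phenomenon familiar from [17]. Kara and Başar ask whether agg-FP can converge in non-polymatrix games where FP does not. Theorem 3 addresses the worst-case comparison, which favors FP for large $N$ at every fixed degree above one. □

**Remark 4.** Theorem 1 has no analogue for three actions. This follows from the standard rock-paper-scissors example [18]. Let each reward be the average of pairwise rewards 1, $2/3$ and 0 for a win, a tie and a loss. With identical starts and tie-breaking, all agents share one frequency vector $\pi$.

Let $M$ be the pairwise reward matrix with $2/3$ subtracted from each entry, and put $v(\pi):=\max_a(M\pi)_a$. Since $M$ has zero diagonal,
$$v(\pi[k+1])\ge(1-\alpha_{k+1})v(\pi[k])\ge0.$$
The gap equals $v(\pi)+\frac13(\pi_1\pi_2+\pi_2\pi_3+\pi_3\pi_1)$. This function is positive on the compact set $\{v\ge0\}$, so it has a positive lower bound independent of $N$. □

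## VI. Two-Timescale Agg-FP Without Attractivity

Now let the reward functions be bounded, random, and independent and identically distributed across stages. The agents do not know their means.

In two-timescale agg-FP [11, Algorithm 1], each agent keeps a table indexed by its own action and the count of the others. At the $j$th visit to an entry, it moves that entry toward the observed reward with step size $\beta_j>0$. At each stage, with probability $\delta\in(0,1)$, all agents choose independent uniform actions. Otherwise, each best responds using its table and its aggregate belief. Both $(\alpha_k)$ and $(\beta_j)$ have infinite sum and finite sum of squares.

**Theorem 4.** Suppose the mean rewards lie in $[0,1]$ and form a two-action anonymous polymatrix game in which no $f_i$ is identically zero. Then two-timescale agg-FP satisfies, almost surely,
$$\limsup_{k\to\infty}\operatorname{gap}(p[k])\le\epsilon_N+\delta/2.$$

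*Proof.* We use the following standard stochastic approximation fact. Suppose
$$u_k=(1-c_k)u_{k-1}+c_k\xi_k,$$
where the $\xi_k$ are bounded martingale differences, $c_k>0$, $\sum c_k=\infty$ and $\sum c_k^2<\infty$. Then $u_k\to0$ almost surely.

Exploration visits every table entry infinitely often. Applying the fact along these visits shows that all tables converge to the mean rewards.

Let $\tilde a[k]$ be the greedy profile for stage $k$, whether or not it is played, with $\tilde a[0]=a[0]$. Let $\tilde p[k]$ be its average as in (2). Given the past, the mean of $a_i[k]$ is $(1-\delta)\tilde a_i[k]+\delta/2$. The same fact therefore gives
$$p_i[k]=(1-\delta)\tilde p_i[k]+\delta/2+o(1). \tag{8}$$

Define a second polymatrix game by
$$\tilde f_i(x):=f_i\big((1-\delta)x+\delta(N-1)/2\big).$$
These advantages take values in $[-1,1]$, and none is identically zero. By (8) and the convergence of the tables, agent $i$'s estimated advantage is $\tilde F_i(\tilde p[k])+o(1)$. Thus $\tilde a$ has property (BR) in the second game. By Remark 1, the limiting gap of $\tilde p$ in that game is at most $\epsilon_N$.

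Finally, by (8), agent $i$'s regret in the original game equals $(1-\delta)$ times its regret in the second game, plus $\delta|\tilde F_i|/2+o(1)$. ∎

## VII. Conclusion

With two actions, anonymity and the polymatrix property suffice for agg-FP to approach approximate equilibrium. The worst-case error is asymptotic to $\sqrt{2/(eN)}$, and the upper bound survives reward estimation and exploration. At each higher fixed degree, FP has worst-case error $\Theta(N^{-1/4})$, while agg-FP has no vanishing guarantee.

These results concern the long-run behavior of each fixed game. We have not bounded the length of the transient, and the lower-bound games depend on the step sizes through $\zeta$. Finite-time guarantees, and the behavior from random initial actions, remain open.
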